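# A short proof of error control for the distance-based, misclassification rate adjusted classifier

Claude

*Autonomous unpublished manuscript*

**Abstract** Aoshima and Yata (2014) proved that a bias-corrected distance-based classifier is asymptotically normal in high dimension. They deduced that an adjusted form of it keeps the misclassification rate of every class below a prescribed level. We give a short, self-contained proof of these results under the original assumptions, for any number of classes and for both fixed and two-stage sample sizes. Given the observation to be classified, the leading term of the classifier is a sum of independent variables whose Lyapunov ratio has a nonrandom bound. This removes the martingale central limit theorem and its moment calculations. For the two-stage procedure we need only that the pilot sample sizes diverge, which is weaker than the original requirement.

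**Keywords** Asymptotic normality · Conditioning · Distance-based classifier · HDLSS · Two-stage procedure

## 1 Introduction

For high-dimension, low-sample-size (HDLSS) data the sample covariance matrix is singular, so classifiers built on Euclidean distance are a natural choice. Chan and Hall (2009) corrected such classifiers for differences of scale between populations. Aoshima and Yata (2014), hereafter AY, established the asymptotic normality of the corrected classifier under fourth-moment conditions. From it they obtained their main result, an error guarantee for the *misclassification rate adjusted classifier* (MRAC).

Watanabe et al. (2015) studied the error rates of the Euclidean rule further. Li and Yao (2016) treated a related rule with a common diagonal covariance matrix. Ahmad and Pavlenko (2018) wrote the classifier in terms of U-statistics and studied it in a model with independent factors. Aoshima and Yata (2015, 2019a, b) carried parts of the theory over to geometric, quadratic and transformed classifiers. The only proof of the distance-based MRAC guarantee known to us is the original one, and we compare our argument with it in Remarks 1–3.

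Let $\pi_1,\dots,\pi_k$, $k\ge2$, be $p$-variate populations with means $\mu_i$ and covariance matrices $\Sigma_i$. From $\pi_i$ we draw i.i.d. observations
$$x_{ia}=\Gamma_i y_{ia}+\mu_i,\qquad a=1,2,\dots,\tag{1}$$
where $\Gamma_i$ is $p\times r_i$, $\Gamma_i\Gamma_i^T=\Sigma_i$, $E(y_{ia})=0$ and $\operatorname{Var}(y_{ia})=I_{r_i}$. The vector $x_0$ to be classified comes from one of the populations. It and the $k$ samples are mutually independent.

Put $\tau_i=\operatorname{tr}(\Sigma_i^2)$ and $\sigma=\max_i\tau_i^{1/2}$. Limits are taken along any sequence of models and sample sizes with $p\to\infty$ and $k$ fixed. We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$. Model (1) holds throughout, and the two basic assumptions are those of AY:

**(A-i)** For a constant $K\ge3$, the coordinates $y_q$ of each $y_{ia}$ satisfy $E(y_q^4)\le K$, $E(y_q^2y_s^2)=1$ for $q\ne s$, and $E(y_qy_sy_ty_u)=0$ for $q\notin\{s,t,u\}$.

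**(A-ii)** $\operatorname{tr}(\Sigma_i^4)/\tau_i^2\to0$ and $\operatorname{tr}(\Sigma_i\Sigma_l)\asymp\tau_j$ for all $i,j,l$.

Section 2 states the asymptotic normality. Section 3 states the error guarantee, first for fixed sample sizes and then for two-stage sampling. Section 4 contains all the proofs. They use no result of AY, and the most advanced tools they quote are Lévy's continuity theorem and Kolmogorov's maximal inequality.

## 2 Asymptotic normality of the classifier

Let $\bar x_{in}$ and $S_{in}$ be the mean and the unbiased sample covariance matrix of the first $n\ge2$ observations from $\pi_i$. The classifier compares the scores
$$Y_i(n)=\|x_0-\bar x_{in}\|^2-\operatorname{tr}(S_{in})/n.$$
For $i\ne j$ and nonrandom sample sizes $n_i,n_j$, set $d_{ij}=\mu_i-\mu_j$, $\Delta_{ij}=\|d_{ij}\|^2$ and
$$T_{ij}(n_i,n_j)=\frac{Y_i(n_i)-Y_j(n_j)+\Delta_{ij}}2,\qquad \rho_{ij}^2=d_{ij}^T(\Sigma_i+\Sigma_j)d_{ij},$$
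$$\delta_{ij}^2=\frac{\tau_i}{n_i}+\frac{\operatorname{tr}(\Sigma_i\Sigma_j)}{n_j}+\frac{\tau_i}{2n_i(n_i-1)}+\frac{\tau_j}{2n_j(n_j-1)}.$$
All three theorems below come from one representation, which requires no condition on the means.

**Proposition 1** *Suppose that (A-i) and (A-ii) hold, $x_0\in\pi_i$, $j\ne i$ and $n_i,n_j\to\infty$. Then there are random variables $Z$, converging in distribution to $N(0,1)$, such that*
$$T_{ij}(n_i,n_j)=\delta_{ij}Z+O_p(\rho_{ij}).\tag{2}$$

The remainder is negligible under the following condition, which is (A-viii) of AY:

**(A-iii)** $d_{ij}^T\Sigma_id_{ij}/\delta_{ij}^2\to0$ for all $i\ne j$.

**Theorem 1** (AY, Theorems 3 and 8) *Suppose that (A-i) to (A-iii) hold and $n_1,\dots,n_k\to\infty$. If $x_0\in\pi_i$ and $j\ne i$, then $T_{ij}(n_i,n_j)/\delta_{ij}\Rightarrow N(0,1)$.*

For $k=2$, the two-class statistic of AY is $w=\{Y_1(n_1)-Y_2(n_2)\}/2$. Their Theorem 3 follows because $w+\Delta_{12}/2=T_{12}$ and $w-\Delta_{12}/2=-T_{21}$.

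*Remark 1* We isolate the same leading term as AY. They applied the martingale central limit theorem of McLeish (1974) to it. This requires a Lindeberg condition and a law of large numbers for dependent squared increments, which they obtained from the multiple-index expansions (23) and (24) of their paper. We instead hold $x_0$ fixed. The increments become independent, and it remains only to bound the variance of one quadratic form. Conditioning on one factor of an inner product is a familiar device in the study of random projections; see Diaconis and Freedman (1984).

## 3 Misclassification rate adjusted classifier

### 3.1 Sample size determination

Fix levels $\alpha_i\in(0,1/2)$, and let $\Delta_{iL}>0$ be prescribed separations with $\Delta_{iL}=o(\tau_i^{1/2})$. Let $z_i>0$ be the upper $\alpha_i/(k-1)$ point of $N(0,1)$. Define
$$D_{ij}=\max(\Delta_{iL},\Delta_{jL}),\qquad \gamma_{ij}=D_{ij}\frac{z_i-z_j}{z_i+z_j},$$
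$$C_i=1+\frac{(z_i+\max_{j\ne i}z_j)^2\,\sigma}{\Delta_{iL}^2}\,\tau_i^{1/4}\Big(\tau_i^{1/4}+\max_{j\ne i}\tau_j^{1/4}\Big).\tag{3}$$
The MRAC assigns $x_0$ to $\pi_i$ for the smallest $i$ such that
$$Y_i(n_i)-Y_j(n_j)<\gamma_{ij}\quad\text{for all }j>i.$$
This requirement is vacuous for $i=k$. Let $e(i)$ be the probability that $x_0\in\pi_i$ is assigned elsewhere. In place of (A-iii) we now use (A-vi) of AY:

**(A-iv)** $d_{ij}^T\Sigma_id_{ij}/\Delta_{ij}^2\to0$ for all $i\ne j$.

**Theorem 2** (AY, Theorems 4 and 9) *Suppose that (A-i), (A-ii) and (A-iv) hold, and that $\min_{j\ne i}\Delta_{ij}\ge\Delta_{iL}$ for every $i$. Then the MRAC with sample sizes $n_i\ge C_i$ satisfies*
$$\limsup e(i)\le\alpha_i,\qquad i=1,\dots,k.\tag{4}$$

The two-class rule of AY is the case $k=2$, $\Delta_{1L}=\Delta_{2L}$.

*Remark 2* The bound on $\delta_{ij}$ that follows from (3), and the union bound over competing classes, are taken from AY. Since (A-iv) does not imply (A-iii), they treated a normal regime and a consistent regime separately and joined the two by subsequences. Representation (2) covers both at once.

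### 3.2 Two-stage procedure

The $\tau_i$ in (3) are unknown, and AY estimate them by the extended cross-data-matrix method of Yata and Aoshima (2013). For $m\ge4$, put $m'=\lceil m/2\rceil$ and $m''=\lfloor m/2\rfloor$. For $a<b\le m$, let $I=I_{ab}$ be the block of $m'$ cyclically consecutive elements of $\{1,\dots,m\}$ that ends at $\lfloor(a+b)/2\rfloor$. Let $J=J_{ab}$ be its complement. With $\bar x_{iI}$ and $\bar x_{iJ}$ denoting the means over these blocks, the estimator is
$$W_{im}=c_m\binom m2^{-1}\sum_{a<b}\{(x_{ia}-\bar x_{iI})^T(x_{ib}-\bar x_{iJ})\}^2,\qquad c_m=\frac{m'm''}{(m'-1)(m''-1)}.$$
The procedure runs as follows.

1. Draw $m_i\ge4$ pilot observations from each $\pi_i$. Obtain $\widehat C_i$ from (3) by replacing every $\tau_l$, including those in $\sigma$, with $W_{lm_l}$.
2. Enlarge the $i$th sample to size $N_i=\max\{m_i,\lceil\widehat C_i\rceil\}$, keeping the pilot observations. Apply the MRAC to the scores $Y_i(N_i)$.

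**Theorem 3** (cf. AY, Theorems 5 and 10) *Under the assumptions of Theorem 2 on the populations, the two-stage MRAC satisfies (4) whenever $m_1,\dots,m_k\to\infty$.*

*Remark 3* AY assume that $m_i\le C_i$, $C_i/m_i^2\to0$ and $C_i\operatorname{tr}(\Sigma_i^4)/(m_i\tau_i^2)\to0$. The second condition forces $m_i\to\infty$, so Theorem 3 contains their result. Their proof uses a variance expansion for $W_{im}$ to obtain $N_i-C_i=o_p(C_i^{1/2})$, and then refers to arguments in Aoshima and Yata (2011). We need only $W_{im}/\tau_i\to1$ in probability. The passage to random sample sizes follows the classical approach of Anscombe (1952), using the reverse martingale property of U-statistics; see Berk (1966) and Sproule (1974).

## 4 Proofs

Write $u_{la}=x_{la}-\mu_l$ and $\bar u_{ln}=\bar x_{ln}-\mu_l$. Assumption (A-i) enters only through the following standard bound (cf. Bai and Saranadasa 1996).

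**Lemma 1** *Let $u=u_{l1}$ and $\Sigma=\Sigma_l$. Under (A-i), every nonrandom positive semidefinite matrix $A$ satisfies*
$$\operatorname{Var}(u^TAu)\le(K-1)\operatorname{tr}\{(A\Sigma)^2\},\qquad E\{(u^TAu)^2\}\le K\{\operatorname{tr}(A\Sigma)\}^2.$$
*In particular, $E\{(v^Tu)^4\}\le K(v^T\Sigma v)^2$ for every nonrandom vector $v$.*

*Proof* With $H=(h_{qs})=\Gamma_l^TA\Gamma_l$,
$$u^TAu-\operatorname{tr}H=\sum_qh_{qq}(y_q^2-1)+2\sum_{q<s}h_{qs}y_qy_s.$$
By (A-i) the summands are uncorrelated. The variance is therefore at most
$$(K-1)\sum_qh_{qq}^2+4\sum_{q<s}h_{qs}^2\le(K-1)\operatorname{tr}(H^2),$$
which is the first bound. The second follows from $\operatorname{tr}(H^2)\le(\operatorname{tr}H)^2$, and the third is the case $A=vv^T$. □

### 4.1 Proofs of Proposition 1 and Theorem 1

Drop the subscripts from $d_{ij},\delta_{ij},\rho_{ij}$, and put $n_*=\min(n_i,n_j)$ and $u_0=x_0-\mu_i$. Let $\lambda$ be the largest eigenvalue of $\Sigma_i$. Assumption (A-ii) gives
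$$\delta^2\asymp\sigma^2/n_*,\qquad \lambda\le\{\operatorname{tr}(\Sigma_i^4)\}^{1/4}=o(\sigma).\tag{5}$$

*The leading term.* Expanding the definition of the score yields
$$Y_l(n)=\frac{\sum_{a\ne b}(x_0-x_{la})^T(x_0-x_{lb})}{n(n-1)}=\|x_0-\mu_l\|^2-2(x_0-\mu_l)^T\bar u_{ln}+Q_{ln},\tag{6}$$
where $a,b\le n$ and $Q_{ln}=\binom n2^{-1}\sum_{a<b}u_{la}^Tu_{lb}$. The terms of $Q_{ln}$ are centred and uncorrelated, so $E(Q_{ln}^2)=2\tau_l/\{n(n-1)\}$. By (6),
$$T_{ij}(n_i,n_j)=L+d^T(\bar u_{jn_j}-u_0)+\tfrac12(Q_{in_i}-Q_{jn_j}),\qquad L=u_0^T(\bar u_{jn_j}-\bar u_{in_i}).$$
The second term has mean square at most $\rho^2$. The third is $O_p(\sigma/n_*)=o_p(\delta)$. It therefore suffices to show that $L/\delta\Rightarrow N(0,1)$.

*Its conditional variance.* Given $u_0$, the variance of $L$ is $V=u_0^TBu_0$, where $B=\Sigma_i/n_i+\Sigma_j/n_j$. Here $E(V)=\delta^2+O(\sigma^2/n_*^2)=\delta^2\{1+o(1)\}$. By Lemma 1 and (5),
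$$\operatorname{Var}(V)\le K\lambda^2\operatorname{tr}(B^2)\le4K\lambda^2\sigma^2/n_*^2=o(\delta^4).$$
Hence $V/\delta^2\to1$ in probability.

*Its conditional distribution.* Fix any $u_0$ with $V>0$. Then $L/V^{1/2}$ is the sum of the $n_i+n_j$ independent centred variables $\xi=\pm u_0^Tu_{la}/(n_lV^{1/2})$. Their variances $s_\xi^2$ add up to one. Each variance is at most $1/n_*$, because the $n_l$ variances from sample $l$ are equal. Lemma 1 gives $E(\xi^4)\le Ks_\xi^4$, so $E|\xi|^3\le K^{1/2}s_\xi^3$ by Schwarz's inequality.

Lyapunov's argument now applies uniformly in $u_0$. By Taylor's formula, the characteristic function of $\xi$ differs from $\exp(-t^2s_\xi^2/2)$ by at most $K^{1/2}|t|^3s_\xi^3+t^4s_\xi^4$. Comparing the products factor by factor gives
$$\Big|E\big\{\exp(\mathrm itL/V^{1/2})\mid u_0\big\}-e^{-t^2/2}\Big|\le|t|^3(K/n_*)^{1/2}+t^4/n_*.$$
The right side is nonrandom and tends to zero, and $P(V=0)\to0$. Averaging over $u_0$ gives $L/V^{1/2}\Rightarrow N(0,1)$, where the ratio is taken to be zero if $V=0$. Slutsky's lemma gives $L/\delta\Rightarrow N(0,1)$, which proves Proposition 1.

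Finally, (5) shows that $\delta_{ji}\asymp\delta_{ij}$. Applying (A-iii) to $(i,j)$ and to $(j,i)$ gives $\rho=o(\delta)$, so Theorem 1 follows from (2). □

### 4.2 Proof of Theorem 2

Since $n_l\ge C_l\ge z_l^2\tau_l/\Delta_{lL}^2\to\infty$, Proposition 1 applies. Let $x_0\in\pi_i$, fix $j\ne i$, and put $h=D_{ij}/(z_i+z_j)$. By (3),
$$n_l-1\ge\sigma\tau_l^{1/4}(\tau_i^{1/4}+\tau_j^{1/4})/h^2,\qquad l=i,j.$$
Using $\operatorname{tr}(\Sigma_i\Sigma_j)\le(\tau_i\tau_j)^{1/2}$ and $1/n+1/\{2n(n-1)\}\le1/(n-1)$, we obtain
$$\delta_{ij}^2\le\frac{\sigma\tau_i^{1/2}}{n_i-1}+\frac{\sigma\tau_j^{1/2}}{n_j-1}\le h^2.$$

The event $Y_i(n_i)-Y_j(n_j)\ge\gamma_{ij}$ is the event $T_{ij}\ge t_{ij}$, where
$$t_{ij}=\frac{\Delta_{ij}+\gamma_{ij}}2=\frac12(\Delta_{ij}-D_{ij})+\frac{z_i}{z_i+z_j}D_{ij}.$$
Because $\Delta_{ij}\ge D_{ij}$, this threshold has two lower bounds:
$$t_{ij}\ge z_ih\ge z_i\delta_{ij},\qquad t_{ij}\ge\min\Big\{\frac12,\frac{z_i}{z_i+z_j}\Big\}\Delta_{ij}.$$
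The second bound and (A-iv) make the remainder in (2) $o_p(t_{ij})$. The first bound then gives, for each $\varepsilon\in(0,1)$,
$$P(T_{ij}\ge t_{ij})\le P\{Z\ge(1-\varepsilon)z_i\}+o(1).$$
Letting $p\to\infty$ and then $\varepsilon\downarrow0$, we get $\limsup P(T_{ij}\ge t_{ij})\le\alpha_i/(k-1)$.

Suppose that $Y_i(n_i)-Y_j(n_j)<\gamma_{ij}$ for all $j\ne i$. Since $\gamma_{ji}=-\gamma_{ij}$, the MRAC then passes over every $j<i$ and selects $i$. Thus $e(i)\le\sum_{j\ne i}P(T_{ij}\ge t_{ij})$, and (4) follows. □

### 4.3 Proof of Theorem 3

Put $n_l=\max\{m_l,\lceil C_l\rceil\}$. We show that $N_l/n_l\to1$ in probability, and that (2) consequently holds for $T_{ij}(N_i,N_j)$, with $\delta_{ij}$ still evaluated at $(n_i,n_j)$. This suffices, because Sect. 4.2 uses no distributional property of the scores other than (2).

*The sample sizes.* Omit the class index, and let "ave" denote the average over $a<b\le m$. The statistic $U=\operatorname{ave}(u_a^Tu_b)^2$ has mean $\tau$. Two applications of Lemma 1 give
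$$E\{(u_1^Tu_2)^4\}\le K\,E\{(u_1^T\Sigma u_1)^2\}\le K^2\tau^2.$$
Disjoint pairs contribute independent terms to $U$, and each pair meets at most a fraction $4/m$ of all pairs. Hence $\operatorname{Var}(U)\le4K^2\tau^2/m$.

Centring at the block means changes $u_a^Tu_b$ by
$$R_{ab}=\bar u_I^T\bar u_J-u_a^T\bar u_J-\bar u_I^Tu_b.$$
As $a\in I$ and $b\in J$, each of these three terms is an inner product of independent centred vectors and has mean square at most $\tau/m''$. The triangle inequality for the Euclidean norm gives
$$\big|(W_m/c_m)^{1/2}-U^{1/2}\big|\le(\operatorname{ave}R_{ab}^2)^{1/2}=O_p\{(\tau/m)^{1/2}\}.$$
Since $c_m\to1$, it follows that $W_m/\tau\to1$ in probability.

As a function of $(\tau_1,\dots,\tau_k)$, the quantity $C_l-1$ is nondecreasing and homogeneous of degree one. Therefore $(\widehat C_l-1)/(C_l-1)$ lies between the smallest and the largest of the ratios $W_{qm_q}/\tau_q$. Together with $C_l\to\infty$, this gives $N_l/n_l\to1$ in probability.

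*The scores.* Let $x_0\in\pi_i$, fix $j\ne i$ and $l\in\{i,j\}$, and put $G(n)=Y_l(n)-\|x_0-\mu_l\|^2$. The last two terms in (6) are uncorrelated, so
$$v(n):=E\{G(n)^2\}=\frac{4g_l}{n}+\frac{2\tau_l}{n(n-1)},$$
where $g_i=\tau_i$ and $g_j=\operatorname{tr}(\Sigma_i\Sigma_j)+d_{ij}^T\Sigma_jd_{ij}$. In particular, $v(n_l)\le4(\delta_{ij}^2+\rho_{ij}^2)$.

By the first expression in (6), $G(n+1)$ is the average of the $n+1$ versions of $G(n)$ obtained by leaving out one of the first $n+1$ observations. By symmetry, these versions have the same conditional mean given $G(n+1),G(n+2),\dots$. Hence
$$E\{G(n)\mid G(n+1),G(n+2),\dots\}=G(n+1),$$
so $G(n)$ is a martingale when $n$ is read in decreasing order.

Since $N_l/n_l\to1$ in probability, there are nonrandom integers $n^-\le n_l\le n^+$ with $n^\pm/n_l\to1$ and $P(n^-\le N_l\le n^+)\to1$. Kolmogorov's inequality states that $P(\max_{s\le r}|M_s|\ge c)\le E(M_r^2)/c^2$ for a square-integrable martingale $(M_s)$ and $c>0$. With the orthogonality of martingale increments, it gives for each $\varepsilon>0$
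$$P\Big\{\max_{n^-\le n\le n^+}|G(n)-G(n^+)|\ge\varepsilon v(n_l)^{1/2}\Big\}\le\frac{v(n^-)-v(n^+)}{\varepsilon^2v(n_l)}.$$
The right side tends to zero, because replacing $n_l$ by $n^\pm$ multiplies each term of $v$ by $1+o(1)$.

Consequently $Y_l(N_l)-Y_l(n_l)=o_p(\delta_{ij}+\rho_{ij})$ for $l=i,j$. An error of this size can be absorbed into $Z$ and the remainder in (2). Thus (2) holds for $T_{ij}(N_i,N_j)$, as required. □
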